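# Factoring with Caching Can Need Nearly Quadratic Work Where One Division Gives Linear Work

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li and D'Ambrosio treat inference in a belief network as a search for a good factoring, with a cache to share work among queries. We determine how far this approach can go when the observations $e$ are fixed, the unnormalized marginal $p(y,e)$ is wanted for every unobserved node $y$, and each query alone has bounded dimensionality. Separate evaluation takes $O(n^2)$ multiplications on $n$ binary nodes. We construct networks in which every query has dimensionality at most 4, yet every choice of factorings and caching needs $n^2/(\log n)^{O(1)}$ multiplications. The bound is unconditional and covers all straight-line programs of additions and multiplications with nonnegative constants. For strictly positive distributions, the same queries take $O(n)$ operations if one division is allowed. For such distributions, one division also gives $O(n^{2-1/(4w^2+6w)})$ operations on every binary network whose queries have dimensionality at most a fixed $w$.

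KEYWORDS: ***belief network, optimal factoring, caching, lower bound, monotone circuit, evidence reversal***

## 1. MULTIPLE QUERIES IN BELIEF NETWORKS

A belief network attaches to each node of a directed acyclic graph a distribution conditioned on the node's parents. In this paper there are $n$ nodes, all binary. Some are observed, and their values $e$ are substituted into the distributions. The *query* for an unobserved node $y$ asks for the table $p(y,e)$.

Only the distributions of $y$, of the observed nodes, and of their ancestors are needed for this query. We call this set $R_y$. A *factoring* multiplies its members two at a time and sums out each variable other than $y$ once no remaining table mentions it. The *dimensionality* of a factoring is the largest number of variables in one product. The dimensionality of a query is the minimum over its factorings. At bounded dimensionality, one query costs $O(n)$ multiplications.

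Li and D'Ambrosio [13] proposed to view exact inference algorithms as factoring strategies. For several queries they added a cache. They noted a tradeoff between factoring well and caching well, and named many queries under one set of observations as a task that favors caching. Later methods of sharing include factor trees [3], lazy propagation [16], and precomputed tables [1].

If the whole network has a join tree with bounded cliques, all queries together cost $O(n)$, even without division [21]. But each set $R_y$ may be simple although the whole network is not. We show that no method of factoring and caching can then guarantee more than a polylogarithmic improvement on $O(n^2)$. On our examples, with strictly positive distributions, Shachter's evidence reversal [20] followed by one forward pass takes linear work. So for multiple queries a classical operation is more powerful than every factoring strategy. Division is known to help monotone computation of other functions, notably the spanning-tree polynomial [7]. Here it helps although each output separately has a monotone program of linear size.

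The proof compares the cost of building a family of sets with the cost of building their complements, a question surveyed by Jukna and Sergeev [10]. Complements of sparse families are easy [12]. Katz [11] and Sergeev [19] obtained gaps of $N^{1-o(1)}$ for $N$ sets on $N$ elements when overlapping unions are allowed. Those constructions do not serve our purpose, because overlaps give no control of dimensionality. For disjoint unions, the largest earlier gap known to us is $N^{1/4-o(1)}$, from a note of Sergeev that we quote from memory. We obtain $N/(\log N)^{O(1)}$, which is optimal up to the logarithmic factor.

Section 2 reduces inference to this question about sets. Section 3 gives the construction, and Section 4 treats arbitrary networks with division.

## 2. THE SHARED FACTORING PROBLEM

### 2.1. An Example

Let a root $v$ have children $u_1,\dots,u_4$, and let each $u_i$ have an observed child $e_i$. Put

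$$\lambda_i(v)=\sum_{u_i}p(u_i\mid v)\,p(e_i\mid u_i).$$

If $y$ has parents $u_1$ and $u_2$, then

$$p(y,e)=\sum_v p(v)\lambda_3(v)\lambda_4(v)\sum_{u_1,u_2}p(y\mid u_1,u_2)\prod_{i=1}^2p(u_i\mid v)p(e_i\mid u_i).$$

A node with parents $u_2$ and $u_3$ needs $\lambda_1\lambda_4$ instead. Each query needs a product over the $u_i$ that are *not* its ancestors. With division we could form $\lambda_1\lambda_2\lambda_3\lambda_4$ once and cancel the unwanted terms. Without it, we must build the complementary products themselves.

### 2.2. Programs and Union Circuits

DEFINITION 2.1 *A* sum-product program *is a fixed sequence of binary additions and multiplications, starting from nonnegative constants and entries of the distributions. It may depend on the graph and the observations. It* answers all queries *if it outputs all the tables $p(y,e)$ for every strictly positive choice of distributions. It answers them* within a factor $\Gamma$ *if each output lies between $1/\Gamma$ and $\Gamma$ times the correct value.*

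Any collection of factorings with any sharing of intermediate tables is a sum-product program. The definition also permits sharing single entries, and using the fact that distributions sum to one. Like the cost function of [13], it measures numeric computation only. Finding the program is free.

DEFINITION 2.2 *A* union circuit *on a finite set $U$ starts from the empty set and the singletons, and repeatedly forms the union of two earlier sets. Its* size *is the number of unions. It is* disjoint *if the operands of each union are nonempty and disjoint. It* computes *a 0–1 matrix with column set $U$ if the support of every row is among its sets.*

We write $\bar A$ for the matrix obtained from $A$ by exchanging 0 and 1.

We will twice use Montgomery's observation [17] that positive numbers $a_1,\dots,a_t$ can all be inverted with one division and $O(t)$ multiplications. Form the products $P_j=a_1\cdots a_j$ and invert $P_t$. Then work backwards, using $a_j^{-1}=P_{j-1}P_j^{-1}$ and $P_{j-1}^{-1}=a_jP_j^{-1}$.

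### 2.3. From Union Circuits to Belief Networks

Given a disjoint circuit of size $t$ on $U$, with $|U|=N$, build a network with the following $n=1+2N+t$ nodes:

1. a root $v$;
2. for each $u\in U$, a child $u$ of $v$, which represents the singleton $\{u\}$;
3. for each $u$, a child $e_u$ of $u$, observed to be 1;
4. for each union, a node whose parents represent its two operands.

Let $U_y$ be the set represented by $y$, and put $U_v=\emptyset$.

LEMMA 1 *Suppose the disjoint circuit computes $A$. Then in this network:*

1. *every query has dimensionality at most 4;*
2. *for strictly positive distributions, all queries can be answered with $O(n)$ additions and multiplications and one division;*
3. *if a sum-product program with $M$ multiplications answers all queries within some finite factor, then $\bar A$ has a union circuit of size at most $M$.*

*Proof* Count each node among its own ancestors. The two parents of a union node have no common ancestor except $v$, since such an ancestor would represent a nonempty subset of both operands. Hence the ancestors of any $y\ne v$, with $v$ removed, form a tree.

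For part 1, form $p(u\mid v)p(e_u\mid u)$ for every $u$, and sum out $u$ if $u\notin U_y$. Then work through the tree towards $y$. At a node $b$ with parents $b',b''$ we have tables on $\{b',v\}$ and $\{b'',v\}$. Multiply $p(b\mid b',b'')$ by the first and sum out $b'$. Multiply by the second and sum out $b''$. Finally multiply in $p(v)$ and the remaining tables on $\{v\}$, and sum out $v$ unless $y=v$. No product has more than four variables.

For part 2, compute the tables $\lambda_u$ of Section 2.1 and invert all their entries with one division. Then compute

$$p(v,e)=p(v)\prod_u\lambda_u(v),\qquad p(u\mid v,e)=p(u\mid v)\,p(e_u\mid u)\,\lambda_u(v)^{-1}.$$

This is evidence reversal. Given $v$ and $e$ the nodes $u$ are independent, and union nodes have no observed descendants. The parents of a union node $b$ have disjoint trees, so they too are independent given $v$ and $e$. Thus

$$p(b\mid v,e)=\sum_{b',b''}p(b\mid b',b'')\,p(b'\mid v,e)\,p(b''\mid v,e).$$

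This formula and $p(y,e)=\sum_vp(v,e)p(y\mid v,e)$ take constant work per node.

For part 3 we follow leading terms, a standard device for monotone programs (compare [9]). The approximation inequalities compare polynomials, so by continuity they also hold for distributions with zero entries. Choose $2N$ real numbers $0<\alpha_u<\beta_u$ that are linearly independent over the rationals. For $0<\theta<1$ set

$$p(v=1)=1,\qquad p(u=1\mid v)=\tfrac12,$$
$$p(e_u=1\mid u=0)=\theta^{\alpha_u},\qquad p(e_u=1\mid u=1)=\theta^{\beta_u}.$$

Let each union node be the logical AND of its parents. For every unobserved $y$, including $v$,

$$p(y=1,e)=2^{-N}\prod_{u\in U_y}\theta^{\beta_u}\prod_{u\notin U_y}\left(\theta^{\alpha_u}+\theta^{\beta_u}\right).\tag{1}$$

By induction, each value in the program is either identically zero or asymptotic to $c\,\theta^\gamma$ as $\theta\to0$. Here $c>0$ and $\gamma=\sum_u(i_u\alpha_u+j_u\beta_u)$ for unique nonnegative integers $i_u,j_u$. Associate the set $\{u:i_u>0\}$ with each nonzero value.

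The set of an input is empty or a singleton. The set of a sum is the set of one of its operands, since no cancellation occurs. The set of a product is the union of the sets of its operands. So these sets form a union circuit of size at most $M$.

An error by a bounded factor does not change $\gamma$. By (1), the output for $p(y=1,e)$ therefore has the set $U\setminus U_y$. Every row of $A$ has support $U_y$ for some $y$, so the circuit computes $\bar A$. ■

## 3. NETWORKS IN WHICH CACHING SAVES LITTLE

We need a matrix with a small disjoint circuit whose complement has no small circuit. Two published results are used.

The first is due to Göös [8] and was strengthened in [2]. For a Boolean function $f$, let $UC_1(f)$ be the least $d$ such that $f^{-1}(1)$ can be partitioned into subcubes, each fixing at most $d$ coordinates. Let $C_0(f)$ be the least $c$ such that every zero of $f$ lies in a subcube of zeros fixing at most $c$ coordinates. Göös proved that $C_0(f)/UC_1(f)$ is unbounded over nonconstant functions.

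Take a function with ratio greater than 4, and negate variables so that the zero attaining $C_0(f)$ is the all-zero input. We obtain absolute constants $m,d\ge1$ and a function $f:\{0,1\}^m\to\{0,1\}$ with these properties:

- **(F1)** $f^{-1}(1)$ is a disjoint union of subcubes, each fixing at most $d$ coordinates.
- **(F2)** $f(0,\dots,0)=0$, and for every set $I$ of at most $4d$ coordinates, some $\xi\in f^{-1}(1)$ vanishes on $I$.

In particular $m>4d$.

The second result is the sunflower lemma [4]: among more than $k!(s-1)^k$ distinct sets of size $k$, there are $s$ whose pairwise intersections are all equal. Regard a vector of length $k$ as a set of (position, value) pairs. The conclusion then says that in each position the $s$ vectors are either all equal or pairwise different.

Composing $f$ with two-argument functions is the method of [8], and sunflowers are used to analyze such compositions in [15]. We restrict both the rows and the columns of the composition to a code. Its size is chosen to make the disjoint circuit linear while keeping the complement nearly quadratic.

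Let $q\ge m$ be a prime. Let $U\subseteq\mathbb F_q^m$ consist of the evaluations, at $m$ fixed points, of all polynomials of degree less than $2d$. Then $N=|U|=q^{2d}$, and distinct members of $U$ agree in fewer than $2d$ coordinates. Given functions $h_1,\dots,h_m:\mathbb F_q^2\to\{0,1\}$, define for $z,u\in U$

$$h(z,u)=\bigl(h_1(z_1,u_1),\dots,h_m(z_m,u_m)\bigr),\qquad A(z,u)=f(h(z,u)).$$

Call the entry $(z,u)$ *marked* if $h(z,u)=(0,\dots,0)$. Marked entries are zeros of $A$.

LEMMA 2 *For any $h_1,\dots,h_m$, the matrix $A$ has a disjoint circuit of size at most $3\cdot2^mN$.*

*Proof* There are at most $2^m$ subcubes in (F1). Consider one of them, $Q$, with fixed coordinates $J$. Partition the columns into at most $q^d$ classes according to their restrictions to $J$. Building all classes takes at most $N$ disjoint unions.

The set $\{u:h(z,u)\in Q\}$ is a union of classes and depends only on the restriction of $z$ to $J$. All such sets can therefore be built with at most $q^d\cdot q^d=N$ further disjoint unions.

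The support of row $z$ is the disjoint union of these sets over all $Q$. Omitting empty operands, this takes at most $2^m$ unions per row. ■

Put
$$s=\lceil m2^{m+2}\ln q\rceil,\qquad L=(2m)!\,s^{2m}.$$

LEMMA 3 *For every sufficiently large prime $q$, the functions $h_i$ can be chosen so that*

1. *at least $2^{-m-1}N^2$ entries are marked;*
2. *no all-zero submatrix of $A$ contains $L$ marked entries lying in distinct rows and distinct columns.*

*Proof* Choose all values of all $h_i$ independently and uniformly. The fraction of marked entries lies in $[0,1]$ and has mean $2^{-m}$. So part 1 holds with probability at least $2^{-m-1}$.

Consider the following property.

> **(P)** Let $J\subseteq\{1,\dots,m\}$ and $\xi\in\{0,1\}^J$. For each $i\in J$, let $a_i^1,\dots,a_i^s$ be distinct field elements, and likewise $b_i^1,\dots,b_i^s$. Then there are $j,l$ such that $h_i(a_i^j,b_i^l)=\xi_i$ for all $i\in J$.

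For fixed data, the $s^2$ pairs $(j,l)$ use different arguments of each $h_i$. They succeed independently, each with probability at least $2^{-m}$. There are at most $3^mq^{2ms}$ choices of data, so (P) fails with probability at most

$$3^mq^{2ms}\exp(-2^{-m}s^2)\le3^mq^{-2ms}.$$

This tends to zero. For large $q$ we can therefore fix functions satisfying both part 1 and (P).

Suppose part 2 fails. Regard the $L$ marked entries as vectors of length $2m$. The sunflower lemma gives $s$ of them, $(z^1,u^1),\dots,(z^s,u^s)$, that are all equal or pairwise different in each position. Let $I$ be the set of coordinates $i$ in which the $z^j_i$ are all equal or the $u^j_i$ are all equal. Since $z^1\ne z^2$ and $u^1\ne u^2$, we have $|I|<4d$.

Every vector $h(z^j,u^l)$ vanishes on $I$. Indeed, if the rows agree in coordinate $i$, then $h_i(z_i^j,u_i^l)=h_i(z_i^l,u_i^l)=0$. If the columns agree, then $h_i(z_i^j,u_i^l)=h_i(z_i^j,u_i^j)=0$.

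By (F2), some $\xi\in f^{-1}(1)$ vanishes on $I$. Applying (P) to the coordinates outside $I$ gives $j,l$ with $h(z^j,u^l)=\xi$. Then $A(z^j,u^l)=1$, although this entry lies in the all-zero submatrix. ■

The next proof adapts Nechiporuk's counting argument [18]. His argument assumes that large all-one submatrices are absent. Our $\bar A$ may have them, so we count only marked entries.

LEMMA 4 *With the functions of Lemma 3, every union circuit for $\bar A$ has size $\Omega(N^2/(\log N)^{4m})$.*

*Proof* Call a set $B$ of the circuit *large for row $z$* if $A(z,u)=0$ for all $u\in B$, and $(z,u)$ is marked for at least $L$ elements $u\in B$.

No set is large for $L$ different rows. Otherwise we could go through those rows and choose for each a marked column of $B$ not chosen before, contradicting Lemma 3.

Let row $z$ have $c_z\ge L$ marked entries, and let $(z,u)$ be one of them. Start from the support of row $z$ of $\bar A$, and pass repeatedly to an operand containing $u$ until an input is reached. All sets on the way consist of zeros of row $z$ of $A$. The first is large for $z$ and the last is not. So $u$ lies in a non-large operand of a large union.

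One union accounts in this way for fewer than $2L$ marked entries of row $z$. Hence at least $c_z/(2L)$ unions are large for $z$. Rows with $c_z<L$ contain at most $LN$ marked entries in total. Summing over the other rows, the size is at least

$$\frac{2^{-m-1}N^2-LN}{2L^2}.$$

Since $L=O((\log N)^{2m})$, the lemma follows. ■

THEOREM 1 *There is an absolute constant $\kappa$ such that, for infinitely many $n$, some network with $n$ binary nodes, at most two parents per node, and a fixed set of observations has the following properties.*

1. *Every query has dimensionality at most 4.*
2. *Every sum-product program answering all queries $p(y,e)$, even within an arbitrary finite factor, uses $\Omega(n^2/(\log n)^\kappa)$ multiplications. In particular, this holds for all factorings with caching.*
3. *For strictly positive distributions, $O(n)$ additions and multiplications and one division answer all queries exactly.*

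*Proof* Take the matrix of Lemma 3 and apply the construction of Section 2.3 to the circuit of Lemma 2. Since $m$ is constant, $n=\Theta(N)$. The claims follow from Lemmas 1 and 4, with $\kappa=4m$. ■

## 4. ONE DIVISION IN ARBITRARY BELIEF NETWORKS

We now show that division gives a subquadratic bound whenever the queries have bounded dimensionality. Throughout this section every query has dimensionality at most $w$, the distributions are strictly positive, and constants in $O(\cdot)$ depend on $w$. Put $k=2w$, and let $r\le n$ be a positive integer to be chosen later.

The plan is to cut each query into pieces of at most $r$ variables. Division removes all but $O(n/r)$ pieces from each query. The remaining pieces come from a short list shared by all queries.

### 4.1. Preparations

The *scope* of a table is its set of variables. Let $G_y$ be the graph on the unobserved variables of $R_y$ in which two variables are adjacent if they share a scope. The variable sets of the products in a factoring form a tree decomposition. So $G_y$ has one with bags of size at most $w$.

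We also use the usual converse, given by variable elimination. If the graph of $t$ tables has bounded treewidth, their product can be summed onto any bounded set of variables in $O(t)$ operations.

**The observed part.** Let $F$ consist of the distributions of the observed nodes and their ancestors. Let $G_F$ be its graph and $V_F$ its vertex set. This is a subgraph of every $G_y$. We first multiply together members of $F$ with equal scopes. Scopes are cliques in a graph of bounded treewidth, so any $t\ge1$ variables then contain only $O(t)$ scopes of $F$.

Call an unobserved node outside $V_F$ *predictive*, and use the same word for its distribution. Every descendant of a predictive node is predictive.

Fix the elimination forest of an optimal elimination order of $G_F$; see [14]. Let $D_a$ be the subtree rooted at $a$, and let $S_a$ be its set of outside neighbors in $G_F$. The forest has these standard properties:

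- Every edge of $G_F$ joins a vertex to one of its ancestors in the forest.
- Each $D_a$ is connected in $G_F$, and $|S_a|<w$.
- If $a$ has parent $b$ in the forest, then $b\in S_a\subseteq S_b\cup\{b\}$.

Let $\lambda_a(S_a)$ be the product of the members of $F$ meeting $D_a$, summed over $D_a$. These are the messages of variable elimination, and they are strictly positive. With $O(n)$ operations and one division, we compute all $\lambda_a$, all $\lambda_a^{-1}$, and the products
$$\Lambda_S=\prod_{a:S_a=S}\lambda_a$$
for all sets $S$ that occur. No other division will be used.

**Cones.** Form an auxiliary directed graph on the unobserved nodes. A predictive node points to its unobserved parents, and a node of $V_F$ points to its neighbors in $G_F$. Given a node $b$ and a set of at most $k$ blocked vertices, let $K$ be the set reached from $b$ in one or more steps without entering a blocked vertex. If $|K|\le r$, call $(b,K)$ a *cone*.

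Each $b$ has at most $\binom{r+k}{k}\le(r+1)^k$ cones, by the following argument from [6]. Search from $b$ in a fixed order, accepting or blocking each newly met vertex. The decisions determine $K$. The completed decision sequences form a prefix-free set, and each has at most $r$ acceptances and $k$ blockings. They therefore extend to distinct sequences with exactly $r$ acceptances and $k$ blockings.

Call a vertex *heavy* if it lies in $K$ for more than $r^2(r+1)^k$ cones $(b,K)$. Counting incidences shows that at most $n/r$ vertices are heavy.

### 4.2. Cutting a Query into Pieces

Write $\partial C$ for the set of outside neighbors of $C$ in $G_y$. The first lemma is a standard use of closure under lowest common ancestors; see [5].

LEMMA 5 *For each $y$ there is a set $X$ of $O(n/r)$ vertices of $G_y$, containing $y$ and all heavy vertices of $G_y$, such that:*

1. *each component $C$ of $G_y-X$ has $|C|\le r$ and $|\partial C|\le k$;*
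2. *the graph obtained from $G_y[X]$ by making each $\partial C$ a clique has a tree decomposition with bags of size at most $k$.*

*Proof* Root a tree decomposition of $G_y$ with bags of size at most $w$, and assign each vertex to its highest bag. Repeatedly select a deepest bag whose remaining subtree has more than $r$ assigned vertices, and discard that subtree. This selects at most $n/r$ bags. In the original tree, also select a bag containing $y$ and one for each heavy vertex. Close the selection under lowest common ancestors, which at most doubles it. Let $X$ be the union of the selected bags.

After the selected bags are removed, each remaining part of the tree has at most $r$ assigned vertices. It has at most two selected neighbors, one above and one below. Each $C$ lies within one part, and $\partial C$ lies in those neighboring bags. This proves part 1. For part 2, use the tree of selected bags, adding to each bag the contents of its nearest selected ancestor. ■

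Fix $y$ and $X$. For a component $C$, let $\tau_C$ be the product of the members of $R_y$ meeting $C$, summed over $C$. Define also

$$\rho_C=\tau_C\prod_{a:\ D_a\subseteq C,\ S_a\cap C=\emptyset}\lambda_a^{-1}.\tag{2}$$

Both are tables on $\partial C$. Each takes $O(r)$ operations to compute.

Call $C$ *mixed* if it meets the scope of a predictive distribution in $R_y$. Let $T_C$ be the set of predictive nodes in $X$ whose distributions meet $C$. Then $T_C\subseteq\partial C$. The distributions meeting $C$ are those of $T_C$, those of the predictive nodes in $C$, and the members of $F$ meeting $C$. So $\rho_C$ depends only on the pair $(C,T_C)$, which we call a *piece*.

We will use the following fact:

> **(Q)** Every predictive $b\in C$ has a directed path in the network that stays in $C$ until it ends at a node of $T_C$.

To see this, follow a directed path from $b$ to $y$ up to its first vertex in $X$. In particular, $T_C\ne\emptyset$ whenever $C$ is mixed.

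LEMMA 6 *Given the tables of Section 4.1 and the tables $\rho_C$, the query $p(y,e)$ takes $O(n/r)$ additions and multiplications.*

*Proof* The query is obtained by multiplying $\prod_C\tau_C$ by the $O(|X|)$ members of $R_y$ with scope inside $X$, and summing over $X\setminus\{y\}$. Put

$$\mathcal S=\{S_a:S_a\subseteq X,\ D_a\cap X=\emptyset\},\qquad Y=\{a:S_a\in\mathcal S,\ D_a\cap X\ne\emptyset\}.$$

If $S_a\in\mathcal S$ and $a\notin Y$, then $a$ occurs in (2) for exactly one component, because $D_a$ is connected. Conversely, every $a$ occurring in (2) is of this kind. Therefore

$$\prod_C\tau_C=\prod_C\rho_C\ \prod_{S\in\mathcal S}\Lambda_S\ \prod_{a\in Y}\lambda_a^{-1}.\tag{3}$$

We show that only $O(|X|)$ tables on the right need be kept.

First, a nonempty $S_a\in\mathcal S$ is a subset of $S_b\cup\{b\}$, where the forest parent $b$ of $a$ is in $X$. So $|\mathcal S|\le2^w|X|+1$.

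Second, map each $a\in Y$ to a highest vertex $x$ of $D_a\cap X$. The parent of $a$, if there is one, is in $X$. We recover $a$ by climbing from $x$ until the next vertex is in $X$ or does not exist. So $|Y|\le|X|$.

Third, a scope meets at most one component, so the sets $T_C$ are disjoint. Hence at most $|X|$ components are mixed.

Finally, suppose $C$ is not mixed. Then $C$ is connected in $G_F$, so $C\subseteq D_a$ for its highest vertex $a$. There are two cases.

- If $C=D_a$, then $\tau_C=\lambda_a$. Every other vertex of $C$ has its parent in $C$, so only $a$ occurs in (2). Thus $\rho_C=1$, and we omit it.
- If $C\ne D_a$, the connectedness of $D_a$ gives a vertex $x\in D_a\cap X$ adjacent to $C$ in $G_F$. A path from $x$ through $C$ to $a$ must leave $D_x$, so $C$ meets $S_x$. At most $w|X|$ components meet such a set.

Every scope in (3) lies in some $\partial C$. By part 2 of Lemma 5, variable elimination finishes the query in $O(|X|)$ operations. ■

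LEMMA 7 *Over all queries there are $O(nr^{k^2+3k-3})$ different pieces.*

*Proof* A component that is not mixed has $T_C=\emptyset$. It is either a singleton or the set of a cone starting at one of its vertices. There are $O(nr^k)$ such pieces.

Let $C$ be mixed. For $b\in T_C$, let $K_b$ be the set reached from $b$ with $\partial C$ blocked. It is a nonempty subset of $C$, so $(b,K_b)$ is a cone.

We claim that the part in $C$ of any scope of $R_y$ lies in a single $K_b$. For predictive distributions this follows from (Q) and the definition of $T_C$. For a member of $F$ meeting $C$, that part lies in one component $C'$ of $G_F[C\cap V_F]$. The set $C'$ meets a predictive scope, since otherwise $C'=C$ and $C$ would not be mixed. So $C'$ meets some $K_b$. As $K_b$ is closed under taking $G_F$-neighbors within $C$, it contains $C'$. This proves the claim.

The sets $K_b$ therefore cover every vertex and every edge of the connected graph $G_y[C]$. They can be ordered so that each one after the first meets an earlier one. This list of at most $k$ cones determines the piece.

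There are at most $n(r+1)^k$ choices for the first cone. Each later cone contains one of at most $r$ vertices already covered, and none of these is heavy. So it has at most $r^3(r+1)^k$ choices. The total is $O(nr^{k+(k-1)(k+3)})$, as required. ■

THEOREM 2 *Fix $w$. Consider a network with $n$ binary nodes, strictly positive distributions, and fixed observations, in which every query has dimensionality at most $w$. All queries can be answered with one division and*
$$O\!\left(n^{2-1/(4w^2+6w)}\right)$$
*additions and multiplications.*

*Proof* Make the preparations of Section 4.1. Compute and cache $\rho_C$ once for each piece that occurs, and then apply Lemma 6 to each query. By Lemma 7 the total is

$$O\!\left(n+nr^{k^2+3k-2}+n^2/r\right).$$

Take $r=\lceil n^{1/(k^2+3k)}\rceil$ and substitute $k=2w$. ■

### 4.3. Discussion

Observations are essential to Theorem 1. Without them $F$ is empty, and the program of Theorem 2 uses no division.

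The lower bound concerns the tables $p(y,e)$, which are what a factoring produces before the final normalization. Pruning by d-separation does not change these tables in our networks, since every observation is connected to $y$ through $v$. Rescaling whole intermediate tables does not help a factoring either, since deleting the rescalings leaves a factoring.

The bound does not extend to general programs that may output a multiple of $p(y,e)$ depending on the distributions. For binary $v$, the table $\lambda_u(1-v)$ is proportional to $\lambda_u(v)^{-1}$, so such a program can imitate the division. It must then use a distribution more than once in a query, which a factoring never does. We also make no claim about programs with subtraction.

Theorem 1 is consistent with the comparison to clique trees in [13], because our networks as a whole have no join trees with bounded cliques. The construction is probabilistic and its constants are large, so it says little about networks of practical size. We do not know whether dimensionality 3 suffices in Theorem 1, and we do not claim that the exponent in Theorem 2 is best possible.

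## 5. CONCLUSIONS

For binary networks with fixed observations and queries of dimensionality at most a fixed $w\ge4$, the worst-case cost of computing all tables $p(y,e)$ by factoring and caching is $n^2$, up to a polylogarithmic factor. Better factoring heuristics and better caches cannot lower this exponent. For strictly positive distributions, one division lowers it for every fixed $w$, and makes the cost linear on our examples. An account of efficient inference for many queries must therefore allow factors to be cancelled as well as regrouped.

## References

1. Aslay, C., Ciaperoni, M., Gionis, A., and Mathioudakis, M., Query the model: Precomputations for efficient inference with Bayesian networks, arXiv:1904.00079, 2019.
2. Balodis, K., Ben-David, S., Göös, M., Jain, S., and Kothari, R., Unambiguous DNFs and Alon–Saks–Seymour, in *Proceedings of FOCS*, 2021.
3. Bloemeke, M., and Valtorta, M., A hybrid algorithm to compute marginal and joint beliefs in Bayesian networks and its complexity, in *Proceedings of UAI*, 1998.
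4. Erdős, P., and Rado, R., Intersection theorems for systems of sets, *J. London Math. Soc.* 35, 1960.
5. Fomin, F. V., Lokshtanov, D., Misra, N., and Saurabh, S., Planar F-deletion: Approximation, kernelization and optimal FPT algorithms, in *Proceedings of FOCS*, 2012.
6. Fomin, F. V., and Villanger, Y., Treewidth computation and extremal combinatorics, *Combinatorica* 32, 2012.
7. Fomin, S., Grigoriev, D., and Koshevoy, G., Subtraction-free complexity, cluster transformations, and spanning trees, *Found. Comput. Math.* 16, 2016.
8. Göös, M., Lower bounds for clique vs. independent set, in *Proceedings of FOCS*, 2015.
9. Jerrum, M., and Snir, M., Some exact complexity results for straight-line computations over semirings, *J. ACM* 29, 1982.
10. Jukna, S., and Sergeev, I., Complexity of linear Boolean operators, *Found. Trends Theor. Comput. Sci.* 9, 2013.
11. Katz, N. H., On the CNF-complexity of bipartite graphs containing no squares, *Lithuanian Math. J.* 52, 2012.
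12. Kulikov, A. S., Mikhailin, I., Mokhov, A., and Podolskii, V., Complexity of linear operators, in *Proceedings of ISAAC*, 2019.
13. Li, Z., and D'Ambrosio, B., Efficient inference in Bayes networks as a combinatorial optimization problem, *Internat. J. Approx. Reason.* 11, 55–81, 1994.
14. Liu, J. W. H., The role of elimination trees in sparse factorization, *SIAM J. Matrix Anal. Appl.* 11, 1990.
15. Lovett, S., Meka, R., Mertz, I., Pitassi, T., and Zhang, J., Lifting with sunflowers, in *Proceedings of ITCS*, 2022.
16. Madsen, A. L., and Jensen, F. V., Lazy propagation: A junction tree inference algorithm based on lazy evaluation, *Artificial Intelligence* 113, 1999.
17. Montgomery, P. L., Speeding the Pollard and elliptic curve methods of factorization, *Math. Comp.* 48, 1987.
18. Nechiporuk, E. I., On a Boolean matrix, *Problemy Kibernetiki* 21, 1969.
19. Sergeev, I. S., On relative OR-complexity of Boolean matrices and their complements, arXiv preprint, 2014.
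20. Shachter, R., Evidence absorption and propagation through evidence reversal, in *Proceedings of the Fifth Workshop on Uncertainty in AI*, 303–310, 1989.
21. Shenoy, P. P., Binary join trees for computing marginals in the Shenoy–Shafer architecture, *Internat. J. Approx. Reason.* 17, 1997.
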